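# Aligning OTA: Tight Approximation Limits for Power Control and Receive Combining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over-the-air (OTA) federated learning requires transmit powers and a receive combiner that keep the aggregation error small. The framework of Karbalayghareh, Love, and Brinton selects them by alternating updates, with no transmit phase control. This paper studies what any polynomial-time method can guarantee for that step, in the worst case over channels and with the number of antennas part of the input. Normalize the error so that ignoring the received signal gives $1$, and suppose that the optimum is at most a fixed $x\in(0,1)$. With power control alone, reaching error $3/4$ is NP-hard however small $x$ is, while a randomized algorithm attains $3/4+O(\sqrt x)$. With three or more equally spaced transmit phases, or with unrestricted phase, our upper and lower bounds coincide on an explicit curve for every $x$. For unrestricted phase, this curve is asymptotic to $\sqrt{2x/3}$ as $x\to0$. The algorithm allows channel estimation errors, and the hardness holds even without them. For power control alone with perfect channel estimates, a second algorithm meets the hardness bound at every $x$, although we characterize its guarantee only variationally.

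**Index Terms:** Federated learning, over-the-air computation, receive combining, semidefinite relaxation, hardness of approximation.

## I. Introduction

OTA aggregation lets a base station (BS) obtain a weighted sum of model updates from simultaneous transmissions [2], [3]. Its accuracy depends on how closely the effective channel gains match the desired weights. With a multi-antenna BS, this is a non-convex design problem that must be solved again whenever the channels change.

Karbalayghareh, Love, and Brinton [1] make this problem one block of a joint sensing, computation, and communication design. Their convergence bound contains a term proportional to the aggregation mean-square error (MSE), which they reduce by alternating between the combiner and the transmit powers. In their model, a device scales its update by a nonnegative real number. The combiner must therefore correct all channel phases on its own.

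The alternating method comes with no guarantee relative to the optimum, and Section V shows that it can stall near the trivial error when almost perfect aggregation is possible. We ask how far a better algorithm could improve on it, and how the answer changes when devices can also adjust their phases.

### A. Related Works

With phase control, the single-antenna problem was solved by Cao *et al.* [4] and Liu *et al.* [5]. Chen *et al.* [6] studied multiple antennas with imperfect channel state information (CSI), and Dahl and Larsson [7] considered quantized phase feedback. Requiring exact alignment of all devices [3] leads to the multicast beamforming problem. That problem is NP-hard [8], and its semidefinite relaxation can lose a factor linear in the number of devices [9]. These results do not determine the approximability of the MSE, which allows weak devices to remain misaligned.

The closest tight result concerns the limit of vanishing signal-to-noise ratio (SNR), where the problem becomes the maximization of a positive semidefinite quadratic form. So *et al.* [10] obtained the ratio $(K\sin(\pi/K))^2/(4\pi)$ for $K$ phases. Briët *et al.* [11] proved that its limit $\pi/4$ is optimal for unrestricted phases. Our curves have these constants as their low-SNR slopes. The $3/4$ barrier has a real-valued precedent in the hardness of learning halfspaces with noise [13], [14].

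Two ideas in our proofs come from earlier work. Encoding Smooth Label Cover as a subspace and then applying a central limit argument is due to Guruswami *et al.* [12] and was developed in [11]. Turning a solution of a relaxation into a hardness construction follows Raghavendra [15], although we do not need the Unique Games Conjecture.

### B. Contributions

The first three results concern instances whose optimal normalized MSE is at most a fixed $x$. Optimality refers to worst-case guarantees of randomized polynomial-time algorithms, up to an arbitrarily small additive constant, and assumes $\mathrm{NP}\ne\mathrm{RP}$.

- For the MSE of [1], the best guarantee lies between $\frac34+\frac x4$ and $\frac34+\sqrt{x/(8(1-x))}$. It therefore tends to exactly $3/4$ as $x\to0$.
- For $K\ge3$ equally spaced phases or unrestricted phase, we determine the best guarantee at every $x$. Semidefinite relaxation with Gaussian rounding attains it. Even with unrestricted phase, the MSE has no constant-factor approximation.
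- For $K\le2$ and perfect CSI, we give an algorithm that is optimal at every $x$.
- Under i.i.d. Rayleigh fading with power control alone, exact alignment has a sharp threshold at $4/3$ devices per antenna. With equal weights and many devices per antenna, the optimum itself is at least about $3/4$.

*Notation:* Superscripts $*$, $\top$, and $H$ denote conjugate, transpose, and conjugate transpose. We write $s_+=\max\{s,0\}$ and $[N]=\{1,\dots,N\}$. Unmarked norms are Euclidean, and $g\sim\mathcal{CN}(0,1)$. The covariance of a complex random variable means its $2\times2$ covariance matrix as a vector in $\mathbb R^2$.

## II. System Model

### A. Uplink OTA Aggregation

Consider one round with $N$ single-antenna devices and a BS with $M$ antennas. An *instance* specifies channel estimates $\widehat{\mathbf h}_n\in\mathbb C^M$, weights $\alpha_n>0$, power limits $P_n>0$, estimation error variances $\sigma_{e,n}^2\ge0$, and a noise variance $\sigma_z^2>0$. All data are rational. Perfect CSI means that every $\sigma_{e,n}$ is zero.

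Let $\mathcal B_K=\{\rho e^{2\pi\mathrm iq/K}:0\le\rho\le1,\ q\in\mathbb Z\}$, and let $\mathcal B_\infty$ be the closed unit disk. A *design* consists of a combiner $\mathbf v\in\mathbb C^M$ and transmit coefficients $b_n\in\sqrt{P_n}\,\mathcal B_K$. Its error is

$$
\mathrm{MSE}(\mathbf v,\mathbf b)=\sum_{n=1}^N\big|\mathbf v^H\widehat{\mathbf h}_nb_n-\alpha_n\big|^2+\|\mathbf v\|^2\Big(\sum_{n=1}^N|b_n|^2\sigma_{e,n}^2+\sigma_z^2\Big).\tag{1}
$$

For $K=1$, this is Eq. (31) of [1]. Put $A=\sum_n\alpha_n^2$ and $\mathrm{NMSE}=\mathrm{MSE}/A$, and let $\mathrm{OPT}$ be the minimum NMSE. Since $\mathbf v=\mathbf 0$ gives NMSE $1$, an optimal combiner satisfies $\|\mathbf v\|^2\le A/\sigma_z^2$.

An algorithm *guarantees $y$ at level $x$* if its expected NMSE is at most $y$ on every instance with $\mathrm{OPT}\le x$. Let $G_K(x)$ be the infimum of the guarantees of randomized polynomial-time algorithms.

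### B. Per-Device Loss and the Rayleigh Curve

For $z\neq0$, let $\kappa(z)=\max_{b\in\mathcal B_K}\mathrm{Re}(bz)/|z|$, and set $\kappa(0)=0$. Completing the square gives

$$
\ell(z)\triangleq\min_{b\in\mathcal B_K}|1-bz|^2=1-\kappa(z)^2+\big(\kappa(z)-|z|\big)_+^2.\tag{2}
$$

A minimizer satisfies $|bz|\le1$. The function $\sqrt\ell$ is 1-Lipschitz and at most $1$, so $\ell$ is 2-Lipschitz. With perfect CSI,

$$
\min_{\mathbf b}\mathrm{NMSE}(\mathbf v,\mathbf b)=\sum_n\frac{\alpha_n^2}{A}\,\ell\big(z_n(\mathbf v)\big)+\frac{\sigma_z^2}{A}\|\mathbf v\|^2,\qquad z_n(\mathbf v)\triangleq\frac{\sqrt{P_n}}{\alpha_n}\mathbf v^H\widehat{\mathbf h}_n.\tag{3}
$$

For $0<x<1$, define the *Rayleigh curve*

$$
\Gamma_K(x)=\inf_{t\ge0}\Big\{\mathbb E\,\ell(tg)+\frac{x}{1-x}\,t^2\Big\}.\tag{4}
$$

Replacing $g$ by $1$ in (4) gives the value $x$. Thus $\Gamma_K$ describes what Rayleigh fading does to a single-antenna system whose unfaded error is $x$. It is concave in $x/(1-x)$ and hence continuous.

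Let $\Phi_K=1-\mathbb E\kappa(g)^2$, so that $\mathbb E\ell(tg)\ge\Phi_K$ for all $t$. Explicitly,

$$
\Phi_1=\tfrac34,\qquad\Phi_K=\tfrac12-\tfrac{K}{4\pi}\sin\tfrac{2\pi}{K}\quad(2\le K<\infty),\qquad\Phi_\infty=0.
$$

Since $|g|$ and $\kappa=\kappa(g)$ are independent,

$$
t^2\big(\mathbb E\ell(tg)-\Phi_K\big)=\mathbb E\int_0^\kappa(\kappa-s)^2\,2s\,e^{-s^2/t^2}\,ds,
$$

which increases to $\mathbb E\kappa^4/6$ as $t\to\infty$. Minimizing over $t$ yields

$$
\Gamma_K(x)-\Phi_K\le\sqrt{\frac{2\,\mathbb E\kappa^4}{3}\cdot\frac{x}{1-x}},\tag{5}
$$

and the ratio of the two sides tends to $1$ as $x\to0$. Here $\mathbb E\kappa^4=3/16$ for $K=1$, and $\mathbb E\kappa^4=1$ for $K=\infty$.

## III. Hardness Analysis

We construct two families of channels that are hard to tell apart. In the first, some combiner produces a prescribed distribution of effective gains. In the second, every combiner produces approximately a mixture of Gaussian gains.

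### A. Preliminaries

A Label Cover instance is a regular graph $(V,E)$ with a map $\pi_{e,u}:[R]\to[R']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $L:V\to[R]$ satisfies $e=\{u,u'\}$ if $\pi_{e,u}(L(u))=\pi_{e,u'}(L(u'))$. We use the following theorem of [12], in the form used in [11].

**Smooth Label Cover.** *For all $\varsigma,\gamma>0$, there are integers $R,R',D$, with $D$ depending only on $\varsigma$, such that it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $\varsigma$ fraction of the edges. This holds for instances with the following properties.*

- **P1.** *For each vertex $u$ and labels $k\ne k'$, at most a $\gamma$ fraction of the edges $e$ at $u$ have $\pi_{e,u}(k)=\pi_{e,u}(k')$.*
- **P2.** *Each fiber of each $\pi_{e,u}$ has at most $D$ elements.*
- **P3.** *For every $\delta>0$, any set of $\delta|V|$ vertices spans at least $\delta^2|E|/2$ edges.*

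Call $\mathbf a\in\mathbb C^R$ *$\delta$-spread* if $\|\mathbf a\|_\infty\le\delta\|\mathbf a\|$. The first lemma is a scale-free version of the subspace construction in [11], [12].

**Lemma 1 (Planted or spread).** *For every $\delta\in(0,1)$, there is an $R$ such that, given a rational basis of a subspace $\mathcal H\subseteq(\mathbb C^R)^V$, it is NP-hard to distinguish the following cases.*

- *YES: Some $(\mathbf a_u)_{u\in V}\in\mathcal H$ has a standard basis vector in every block.*
- *NO: In every element of $\mathcal H$, at least a $1-\delta$ fraction of the blocks are $\delta$-spread.*

*Proof:* See Appendix A.

**Lemma 2 (Gaussian replacement).** *Let $\zeta^{(1)},\dots,\zeta^{(R)}$ be independent copies of a finitely supported complex variable $\zeta$ with mean $m$. Let $g^{(1)},\dots,g^{(R)}$ be independent centered Gaussians with the covariance of $\zeta$. For every $\delta$-spread $\mathbf a$,*

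$$
\Big|\mathbb E\,\ell\Big(\sum_ka_k\zeta^{(k)}\Big)-\mathbb E\,\ell\Big(\sum_ka_k(m+g^{(k)})\Big)\Big|\le C_\zeta\,\delta^{1/3}\|\mathbf a\|,
$$

*where $C_\zeta$ depends only on the law of $\zeta$.*

*Proof:* Assume $\mathbf a\ne\mathbf 0$, and convolve $\ell$ with an isotropic Gaussian of width $\theta$. As $\ell$ is 2-Lipschitz, this changes it by $O(\theta)$ and makes its third derivatives $O(\theta^{-2})$. Now replace the summands one at a time, as in Lindeberg's method. The first two moments agree, so the total Taylor error is

$$
O_\zeta\Big(\theta^{-2}\sum_k|a_k|^3\Big)=O_\zeta\big(\theta^{-2}\delta\|\mathbf a\|^3\big).
$$

Take $\theta=\delta^{1/3}\|\mathbf a\|$. ∎

### B. Templates and the Hardness Bound

A *template* $\mathsf T$ consists of finitely many weights $w_j>0$ summing to one, finitely supported complex variables $\zeta_j$, and two prices $\lambda_0,\lambda_1>0$. Let $m_j=\mathbb E\zeta_j$, and let $g_j,g_j'$ be independent centered Gaussians with the covariance of $\zeta_j$. The *planted* and *Gaussian* values of $\mathsf T$ are

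$$
J_{\rm p}(\mathsf T)=\sum_jw_j\,\mathbb E\ell(\zeta_j)+\lambda_0+\lambda_1,
$$

$$
J_{\rm g}(\mathsf T)=\inf_{\mathbf c\in\mathbb C^3}\Big\{\sum_jw_j\,\mathbb E\ell(c_0m_j+c_1g_j+c_2g_j')+\lambda_0|c_0|^2+\lambda_1\big(|c_1|^2+|c_2|^2\big)\Big\}.\tag{6}
$$

Taking $\mathbf c=\mathbf 0$ shows that $J_{\rm g}\le1$. For $x>0$, define

$$
\Gamma_K^\star(x)=\sup\{J_{\rm g}(\mathsf T):J_{\rm p}(\mathsf T)<x\}.\tag{7}
$$

The set is nonempty, since one may take $\zeta_1\equiv1$ and small prices. Two templates can be mixed in any proportion by pooling their variables and averaging their prices. Under mixing, $J_{\rm p}$ is affine and $J_{\rm g}$ is concave. Hence $\Gamma_K^\star$ is nondecreasing, concave, and continuous on $(0,\infty)$.

**Theorem 1.** *Fix $K\in\{1,2,\dots,\infty\}$, $x\in(0,1)$, and $\epsilon>0$. It is NP-hard to distinguish $\mathrm{OPT}\le x$ from $\mathrm{OPT}\ge\Gamma_K^\star(x)-\epsilon$, even with equal weights, equal power limits, and perfect CSI. Moreover,*

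$$
\Gamma_K^\star(x)\ge\begin{cases}\Phi_K+(1-\Phi_K)\,x,&K\in\{1,2\},\\[2pt]\Gamma_K(x),&3\le K\le\infty.\end{cases}\tag{8}
$$

*Proof:* See Appendix B.

For $K=1$, there are thus channels on which a combiner removes 99% of the error, yet removing even a quarter of it is NP-hard.

**Remark 1.** The objective in [1] also charges for transmit energy and has $\sigma_{e,n}>0$. Both terms are nonnegative, and the planted design in our proof has NMSE strictly below $x$. The hardness gap therefore persists when the energy weight and the estimation errors are positive but sufficiently small for the instance. The algorithms below minimize (1) without an energy charge.

## IV. Solution Approach

### A. Relaxation with Gaussian Rounding

Fix a budget $r$ for $\|\mathbf v\|^2$, and consider the semidefinite program

$$
\begin{aligned}
\min_{\mathbf X,\mathbf p,\mathbf y}\quad&\sum_n(\alpha_n-y_n)^2+r\Big(\sum_np_n\sigma_{e,n}^2+\sigma_z^2\Big)\\
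\text{s.t.}\quad&\mathbf X\succeq0,\quad\operatorname{tr}\mathbf X\le r,\quad0\le p_n\le P_n,\\
&y_n\ge0,\quad y_n^2\le p_n\,\widehat{\mathbf h}_n^H\mathbf X\widehat{\mathbf h}_n.
\end{aligned}\tag{9}
$$

The last constraint is a $2\times2$ semidefinite constraint. The variable $y_n$ stands for the magnitude of the effective gain of device $n$.

**Algorithm 1** (parameters $t,\delta$).

1. Solve (9) to additive accuracy $\delta A$ for $r=q\delta A/\sigma_z^2$, $q=1,\dots,\lceil1/\delta\rceil$. Keep the best solution.
2. Draw $\boldsymbol\xi\sim\mathcal{CN}(\mathbf 0,\mathbf X)$ and set $\mathbf v=tA\,\boldsymbol\xi/\sum_n\alpha_ny_n$.
3. Choose each $b_n$ to minimize (1) for this combiner.

**Theorem 2.** *For every $K$, $x\in(0,1)$, and $\epsilon>0$, there are constants $t,\delta$ for which Algorithm 1 guarantees $\Gamma_K(x)+\epsilon$ at level $x$. The weights, power limits, and estimation error variances may be arbitrary.*

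*Proof:* See Appendix C.

### B. Relaxation with First Moments

For $K\le2$, the directions that a device can align are not rotationally balanced, and (9) discards this information. Under perfect CSI, we can retain it.

Let $Z$ be the maximum of $|z_n(\mathbf v)|$ over all $n$ and all $\|\mathbf v\|^2\le A/\sigma_z^2$. Let $q_0\ge0$ be the least integer with $(1-\delta)^{q_0}Z\le\delta$. Let $\mathcal B'\subset\mathcal B_K$ consist of the points of modulus $0$ or $(1-\delta)^q$, $0\le q\le q_0$.

Identify $\mathbb C^M$ with $\mathbb R^{2M}$. Let $\mathbf T_n$ be the real matrix that maps $(1,\mathbf v)$ to $(1,\mathrm{Re}\,z_n,\mathrm{Im}\,z_n)$. Let $\mathbf Q_b$ represent $|1-bz|^2$ as a quadratic form in $(1,\mathrm{Re}\,z,\mathrm{Im}\,z)$. Indexing the constant coordinate by $0$, consider

$$
\begin{aligned}
\min\quad&\sum_n\frac{\alpha_n^2}{A}\sum_{b\in\mathcal B'}\operatorname{tr}(\mathbf Q_b\mathbf Y_{n,b})+\frac{\sigma_z^2}{A}(\operatorname{tr}\mathbf X-1)\\
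\text{s.t.}\quad&\mathbf X\succeq0,\quad X_{00}=1,\quad\mathbf Y_{n,b}\succeq0,\quad\sum_{b\in\mathcal B'}\mathbf Y_{n,b}=\mathbf T_n\mathbf X\mathbf T_n^\top.
\end{aligned}\tag{10}
$$

**Algorithm 2** (parameter $\delta$).

1. Solve (10) to additive accuracy $\delta$. Mix in, with weight $\delta$, the feasible point $\mathbf X=\mathbf e_0\mathbf e_0^\top$, $\mathbf Y_{n,b}=\mathbf e_0\mathbf e_0^\top/|\mathcal B'|$.
2. Write $\mathbf X$ as the second-moment matrix of $(1,\bar{\mathbf v}+\boldsymbol\xi)$, with $\bar{\mathbf v}$ deterministic and $\boldsymbol\xi$ centered Gaussian. Draw independent copies $\boldsymbol\xi,\boldsymbol\xi'$.
3. Return the best design with $\mathbf v\in\operatorname{span}_{\mathbb C}\{\bar{\mathbf v},\boldsymbol\xi,\boldsymbol\xi'\}$ and $b_n\in\sqrt{P_n}\,\mathcal B'$.

**Theorem 3.** *For $K\in\{1,2\}$, $x\in(0,1)$, and $\epsilon>0$, there is a constant $\delta$ for which Algorithm 2 guarantees $\Gamma_K^\star(x)+\epsilon$ at level $x$ on instances with perfect CSI.*

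*Proof:* See Appendix D.

### C. Computational Complexity

For fixed $\delta$, both semidefinite programs have size polynomial in the input length. We follow the usual convention of suppressing arbitrarily small numerical errors in solving them and in Gaussian sampling. Step 3 of Algorithm 1 separates into $N$ scalar quadratic problems.

In Step 3 of Algorithm 2, the combiner has six real parameters. The best coefficients for a given combiner are determined by the signs of the quadratics $|1-bz_n|^2-|1-b'z_n|^2$, with $b,b'\in\mathcal B'$. In a fixed number of variables, all realizable sign patterns can be listed in polynomial time [16]. Each pattern gives a candidate $\mathbf b$, for which the best combiner in the span solves a least-squares problem. Both algorithms therefore run in polynomial time.

**Corollary 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and let $x\in(0,1)$. Then $G_K(x)=\Gamma_K(x)$ for $3\le K\le\infty$, and*

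$$
\frac34+\frac x4\le G_1(x)\le\frac34+\sqrt{\frac{x}{8(1-x)}}.
$$

*For $K\le2$, the infimum of the guarantees on perfect-CSI instances is $\Gamma_K^\star(x)$.*

*Proof:* Suppose an algorithm guarantees $\Gamma_K^\star(x)-2\epsilon$. When $\mathrm{OPT}\le x$, Markov's inequality shows that it finds a design below $\Gamma_K^\star(x)-\epsilon$ with probability at least $\epsilon$. Repetition then decides the problem of Theorem 1 with one-sided error. Together with (8), this gives the lower bounds. The upper bounds follow from Theorems 2 and 3 and from (5). ∎

## V. Examples and Discussion

### A. Alternating Optimization and the Value of Phase Control

Take $K=M=1$, $\alpha_n=1/N$, $P_n=1$, and perfect CSI. Let $\widehat h_1=N$ and $\widehat h_n=-1$ for $n\ge2$. Starting from equal positive powers, the combiner update of [1] returns $v>0$. The power update then switches off devices $2,\dots,N$, and later iterations keep $v>0$. The NMSE remains at least $1-1/N$.

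In contrast, choosing $v=-1/N$, switching off device $1$, and running the others at full power gives NMSE $(1+\sigma_z^2)/N$. Initializing the alternating MSE updates with Algorithm 1 supplies the missing guarantee, because those updates never increase (1).

As $x\to0$, the best guarantee tends to $\Phi_K$. This is $0.75$ with no phase control, $0.5$ with one phase bit, about $0.18$ with two, and about $0.05$ with three. Unrestricted phase removes this floor but leaves a square-root loss. An optimum of $-40$ dB permits a guarantee of only about $-21$ dB.

### B. Rayleigh Channels

The hard channels of Theorem 1 are specially constructed. The next result shows that the constant $3/4$ also arises under the fading model of [1].

**Proposition 1.** *Let $K=1$, and let the entries of the $\widehat{\mathbf h}_n$ be i.i.d. nondegenerate circular Gaussians.*

1. *With unlimited power, the first sum in (1) can be made zero with probability $\Pr\{\mathrm{Bin}(N-1,\tfrac12)<2M-N\}$.*
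2. *With equal weights, $\mathbb E\,\mathrm{OPT}\ge\frac34-C\sqrt{M/N}$ for an absolute constant $C$, whatever the power limits and error variances.*

*Proof:* See Appendix E.

As $M\to\infty$ with $N/M\to\rho$, the probability in part 1 tends to one for $\rho<4/3$ and to zero for $\rho>4/3$. It is exactly zero for the values $M=8$, $N=20$ simulated in [1].

## VI. Conclusion

This paper bounded how far the uplink MSE optimization in [1] can be improved in polynomial time. Unless $\mathrm{NP}=\mathrm{RP}$, the best worst-case guarantee with power control alone tends to $3/4$ as the optimum tends to zero. With at least three equally spaced phases, the best guarantee is the Rayleigh curve (4). These statements concern the aggregation error, and hence the OTA term in the convergence bound of [1]. They are not lower bounds on learning accuracy.

For $K\le2$, two questions remain open. We have no closed form for $\Gamma_K^\star$, and under imperfect CSI our bounds meet only in the limit $x\to0$ and the trivial limit $x\to1$.

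## Appendix A: Proof of Lemma 1

Choose $\varsigma=\delta^6/64$, which fixes $D$, and then $\gamma=\delta^6/(1024D^4)$. Define $\mathcal H$ by the equations

$$
\sum_{k\in\pi_{e,u}^{-1}(s)}a_{u,k}=\sum_{k\in\pi_{e,u'}^{-1}(s)}a_{u',k},\qquad e=\{u,u'\}\in E,\ s\in[R'].\tag{11}
$$

A satisfying labeling gives the vector required in the YES case.

Conversely, suppose that some element of $\mathcal H$ has a set $U$ of at least $\delta|V|$ blocks that are not $\delta$-spread. For $u\in U$, put $\mu_u=\|\mathbf a_u\|_\infty>0$ and

$$
S_u=\{k:|a_{u,k}|\ge\mu_u/2\},\qquad S_u'=\{k:|a_{u,k}|\ge\mu_u/(4D)\}.
$$

Since $\|\mathbf a_u\|<\mu_u/\delta$, we have $|S_u|\le4/\delta^2$ and $|S_u'|\le16D^2/\delta^2$.

Call an edge $e$ inside $U$ *good* if $\pi_{e,u}$ is injective on $S_u'$ at both of its endpoints $u$. By P1 and regularity, the edges inside $U$ that are not good number at most $(16D^2/\delta^2)^2\gamma|E|=\delta^2|E|/4$. By P3, at least $\delta^2|E|/4$ edges are good.

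Fix a good edge and an endpoint $u$. Each fiber contains at most one element of $S_u'$. By P2, its elements outside $S_u'$ contribute at most $\mu_u/4$ in modulus to (11). The fiber containing a largest coordinate therefore has a sum of modulus at least $3\mu_u/4$.

Let $s$ maximize the modulus of the common value in (11). This modulus is at least $3\mu_u/4$, so $\pi_{e,u}^{-1}(s)$ meets $S_u$. The same $s$ works at both endpoints.

Label each $u\in U$ by an independent uniform element of $S_u$. Each good edge is satisfied with probability at least $\delta^4/16$. Some labeling thus satisfies at least a fraction $\delta^6/64=\varsigma$ of the edges. Hence the NO instances of Smooth Label Cover give the NO case of the lemma. ∎

## Appendix B: Proof of Theorem 1

*Choice of template.* Take $\mathsf T$ with $J_{\rm p}(\mathsf T)<x$ and $J_{\rm g}(\mathsf T)>\Gamma_K^\star(x)-\epsilon/2$. The infimum in (6) may be restricted to $\|\mathbf c\|^2\le1/\min\{\lambda_0,\lambda_1\}$, so both values are continuous in the template data. We may therefore assume that all weights, atoms, and probabilities are rational, as are $\sqrt{\lambda_0}$ and $\sqrt{\lambda_1}$.

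*Construction.* Let $\mathcal H$ come from Lemma 1, with $\delta$ to be chosen in terms of $\mathsf T$ and $\epsilon$. Put $M=(R+1)|V|$, and define an injective linear map $\Lambda:\mathcal H\to\mathbb C^M$ by

$$
\Lambda\mathbf a=\Big(\sqrt{\lambda_0}\sum_ka_{u,k},\ \sqrt{\lambda_1}\,\mathbf a_u\Big)_{u\in V}.
$$

For $\mathbf v\in\mathbb C^M$, let $\mathbf a(\mathbf v)\in\mathcal H$ be such that $\Lambda\mathbf a(\mathbf v)$ is the orthogonal projection of $\mathbf v^*$ onto $\Lambda\mathcal H$. This is a linear function of $\mathbf v^*$, with a rational matrix computable in polynomial time.

For each vertex $u$, index $j$, and tuple $\boldsymbol\omega\in(\operatorname{supp}\zeta_j)^R$, create identical devices in a number proportional to $w_j\prod_k\Pr\{\zeta_j=\omega_k\}$. The total number $N$ is a constant times $|V|$. Specify the channel of such a device by

$$
\mathbf v^H\widehat{\mathbf h}=\frac1N\sum_ka_{u,k}(\mathbf v)\,\omega_k\qquad\text{for all }\mathbf v.
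$$

Set $\alpha_n=1/N$, $P_n=1$, $\sigma_{e,n}=0$, and $\sigma_z^2=1/(N|V|)$. Since $\|\mathbf v\|\ge\|\Lambda\mathbf a(\mathbf v)\|$, Eq. (3) gives

$$
\min_{\mathbf b}\mathrm{NMSE}(\mathbf v,\mathbf b)\ge\frac1{|V|}\sum_u\Psi\big(\mathbf a_u(\mathbf v)\big),\tag{12}
$$

where, for $\mathbf a\in\mathbb C^R$,

$$
\Psi(\mathbf a)=\sum_jw_j\,\mathbb E\ell\Big(\sum_ka_k\zeta_j^{(k)}\Big)+\lambda_0\Big|\sum_ka_k\Big|^2+\lambda_1\|\mathbf a\|^2.
$$

Equality holds in (12) whenever $\mathbf v^*\in\Lambda\mathcal H$.

*YES case.* Every standard basis vector has $\Psi=J_{\rm p}(\mathsf T)$. Hence $\mathrm{OPT}\le J_{\rm p}(\mathsf T)<x$.

*NO case.* Consider a $\delta$-spread block $\mathbf a$. If $\lambda_1\|\mathbf a\|^2\ge1$, then $\Psi(\mathbf a)\ge1\ge J_{\rm g}(\mathsf T)$.

Otherwise, write $\sum_ka_k^2=\rho e^{\mathrm i\phi}$ with $0\le\rho\le\|\mathbf a\|^2$, and choose

$$
c_0=\sum_ka_k,\qquad c_1^2=e^{\mathrm i\phi}\,\frac{\|\mathbf a\|^2+\rho}{2},\qquad c_2^2=-e^{\mathrm i\phi}\,\frac{\|\mathbf a\|^2-\rho}{2}.
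$$

Then $|c_1|^2+|c_2|^2=\|\mathbf a\|^2$ and $c_1^2+c_2^2=\sum_ka_k^2$. The law of a centered complex Gaussian $W$ is determined by $\mathbb E|W|^2$ and $\mathbb EW^2$. Thus, for every $j$, the sum $\sum_ka_kg_j^{(k)}$ has the law of $c_1g_j+c_2g_j'$. Lemma 2 and (6) now give

$$
\Psi(\mathbf a)\ge J_{\rm g}(\mathsf T)-C_{\mathsf T}\,\delta^{1/3},
$$

where $C_{\mathsf T}=\max_jC_{\zeta_j}/\sqrt{\lambda_1}$ does not depend on $R$.

The remaining blocks form at most a $\delta$ fraction and have $\Psi\ge0$. Therefore $\mathrm{OPT}\ge J_{\rm g}(\mathsf T)-C_{\mathsf T}\delta^{1/3}-\delta$. For small $\delta$, this is at least $\Gamma_K^\star(x)-\epsilon$.

*Proof of (8) for $K\ge3$.* Fix $x_0\in(0,x)$. Use a single variable $\zeta=(1-x_0)\omega$, where $\omega$ is a uniform $K$th root of unity, or a uniform fourth root if $K=\infty$. Take $\lambda_1=x_0(1-x_0)$ and $0<\lambda_0<x-x_0$. Since $\ell(\zeta)=x_0^2$, we have $J_{\rm p}=x_0+\lambda_0<x$.

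As $\mathbb E\omega=\mathbb E\omega^2=0$, the argument of $\ell$ in (6) has the law of $tg$, with $t^2=(1-x_0)^2(|c_1|^2+|c_2|^2)$. It follows that $J_{\rm g}=\Gamma_K(x_0)$. Let $x_0\uparrow x$.

*Proof of (8) for $K\le2$.* For small $\eta>0$, put $s=(1-\eta)/\eta$ and

$$
\zeta_1=\begin{cases}1&\text{with probability }1-\eta,\\-s\pm\mathrm i\sqrt{s^2+s}&\text{with probability }\eta/2\text{ each}.\end{cases}
$$

Then $\mathbb E\ell(\zeta_1)\le\eta$ and $\mathbb E\zeta_1=\mathbb E\zeta_1^2=0$. In particular, the matching Gaussian is circular.

Give $\zeta_1$ weight $1-x_0$, and give $\zeta_2\equiv0$ weight $x_0\in(0,x)$. For small $\eta$ and small prices, $J_{\rm p}<x$. Since $\mathbb E\ell(tg)\ge\Phi_K$ for all $t$, we have $J_{\rm g}\ge x_0+(1-x_0)\Phi_K$. Let $x_0\uparrow x$. ∎

## Appendix C: Proof of Theorem 2

Choose $t$, and then $\delta$, so that $x'=x+2\delta<1$ and

$$
\mathbb E\ell(tg)+\frac{x'}{1-x'}\,t^2\le\Gamma_K(x)+\epsilon.
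$$

*Value of the relaxation.* An optimal design has $\mathbf v\ne\mathbf 0$, because $\mathrm{OPT}<1$. Scale $\mathbf v$ up and $\mathbf b$ down by the same factor until $\|\mathbf v\|^2$ reaches a grid value $r$. Only the term $\sigma_z^2\|\mathbf v\|^2$ in (1) changes, and it grows by at most $\delta A$.

The choice $\mathbf X=\mathbf v\mathbf v^H$, $p_n=|b_n|^2$, $y_n=|\mathbf v^H\widehat{\mathbf h}_nb_n|$ is feasible for (9), with value at most the MSE of this design. Step 1 therefore returns a solution of value at most $x'A$.

For that solution, let $S=\sum_n\alpha_ny_n$ and $Y=\sum_ny_n^2$, and let $W$ be the second term of the objective in (9). From $A-2S+Y+W\le x'A$, we get $S>0$ and

$$
Y+W\le2S-(1-x')A\le\frac{S^2}{(1-x')A}.
$$

The Cauchy–Schwarz inequality gives $Y\ge S^2/A$. Hence, for every $\nu\le1$,

$$
\nu Y+W=(Y+W)-(1-\nu)Y\le\frac{S^2}{A}\Big(\nu+\frac{x'}{1-x'}\Big).\tag{13}
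$$

*Rounding.* Let $\beta(g)\in\mathcal B_K$ be a measurable minimizer in the definition of $\ell(tg)$. Put $\mu=\mathbb E\,\mathrm{Re}(g\beta(g))$ and $\nu=\mathbb E|g\beta(g)|^2\le1$. Then $\mathbb E\ell(tg)=1-2t\mu+t^2\nu$.

Let $s_n=\widehat{\mathbf h}_n^H\mathbf X\widehat{\mathbf h}_n$. If $s_n=0$, then $y_n=0$, and we take $b_n=0$. Otherwise $g_n=\boldsymbol\xi^H\widehat{\mathbf h}_n/\sqrt{s_n}$ is $\mathcal{CN}(0,1)$, and we take $b_n=y_n\beta(g_n)/\sqrt{s_n}$.

These coefficients satisfy $|b_n|^2\le p_n$ for every draw. They are therefore feasible, and Step 3 does at least as well. The effective gain of device $n$ is $(tA/S)\,y_ng_n\beta(g_n)$, and $\mathbb E\|\boldsymbol\xi\|^2\le r$. Using (13),

$$
\mathbb E\,\mathrm{MSE}\le A-2tA\mu+\frac{t^2A^2}{S^2}(\nu Y+W)\le A\Big(\mathbb E\ell(tg)+\frac{x'}{1-x'}\,t^2\Big).
$$

The choice of $t$ and $\delta$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

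*Discretization.* Let $|z|\le Z$, and let $b$ attain $\ell(z)$. Since $|bz|\le1$, rounding $|b|$ down to the grid changes $bz$ by at most $\delta$. The loss grows by at most $2\delta+\delta^2\le3\delta$. A combiner that is optimal within any linear subspace satisfies $\|\mathbf v\|^2\le A/\sigma_z^2$. Restricting the coefficients to $\mathcal B'$ therefore raises the optimum within that subspace by at most $3\delta$.

Every discretized design gives a rank-one feasible point of (10) with the same value. The point mixed in during Step 1 has value $1$. Thus Step 1 ends with value at most $x+5\delta$, and every $\mathbf Y_{n,b}$ has a positive $(0,0)$ entry.

*A template from the solution.* Any mean and covariance in $\mathbb R^2$ are realized by a distribution on at most four points. Hence each $\mathbf Y_{n,b}$ is the moment matrix of a finitely supported positive measure on $\mathbb C$. Summing these measures over $b$ gives the law of a variable $\zeta_n$ with

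$$
\mathbb E\ell(\zeta_n)\le\sum_b\operatorname{tr}(\mathbf Q_b\mathbf Y_{n,b}).
$$

By the last constraint of (10), $\zeta_n$ has mean $z_n(\bar{\mathbf v})$ and the same covariance as $z_n(\boldsymbol\xi)$. Let $\mathsf T$ consist of these variables, with

$$
w_n=\frac{\alpha_n^2}{A},\qquad\lambda_0=\frac{\sigma_z^2}{A}\|\bar{\mathbf v}\|^2+\delta,\qquad\lambda_1=\frac{\sigma_z^2}{A}\,\mathbb E\|\boldsymbol\xi\|^2+\delta.
$$

Then $J_{\rm p}(\mathsf T)\le x+7\delta$, so (7) gives $J_{\rm g}(\mathsf T)\le\Gamma_K^\star(x+8\delta)$.

*Rounding.* For fixed $\mathbf c\in\mathbb C^3$, consider $\mathbf v=c_0^*\bar{\mathbf v}+c_1^*\boldsymbol\xi+c_2^*\boldsymbol\xi'$. The gain $z_n(\mathbf v)$ has the law of $c_0m_n+c_1g_n+c_2g_n'$, and

$$
\mathbb E\|\mathbf v\|^2=|c_0|^2\|\bar{\mathbf v}\|^2+\big(|c_1|^2+|c_2|^2\big)\,\mathbb E\|\boldsymbol\xi\|^2.
$$

The expectation of (3) is therefore at most the expression minimized in (6). The expected optimum within the sampled span is consequently at most $J_{\rm g}(\mathsf T)$. After discretization, the output has expected NMSE at most $\Gamma_K^\star(x+8\delta)+3\delta$. Continuity of $\Gamma_K^\star$ finishes the proof. ∎

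## Appendix E: Proof of Proposition 1

*Part 1.* Exact alignment is possible if and only if some $\mathbf v$ makes every $\mathbf v^H\widehat{\mathbf h}_n$ real and positive. For $N\le M$, this holds almost surely by linear independence. In general, the real subspace

$$
\mathcal L=\{\mathbf v:\mathrm{Im}(\mathbf v^H\widehat{\mathbf h}_n)=0\text{ for all }n\}
$$

almost surely has dimension $k=(2M-N)_+$. This settles the case $N\ge2M$.

Let $M<N<2M$. We claim that any $k$ of the functionals $\mathrm{Re}(\mathbf v^H\widehat{\mathbf h}_n)$ are almost surely independent on $\mathcal L$. A common zero is orthogonal to $k$ channels, so it lies in a space of real dimension $2(M-k)=N-k$. The other devices impose $N-k$ independent Gaussian real equations on that space, which force $\mathbf v=\mathbf 0$.

We now use Wendel's argument [17]. Any $N$ central hyperplanes in general position in $\mathbb R^k$ realize $2\sum_{j<k}\binom{N-1}{j}$ sign patterns. Changing the sign of a channel preserves both $\mathcal L$ and the channel law. All $2^N$ patterns are therefore equally likely to be realized, which gives the formula.

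*Part 2.* By (1) and (2),

$$
\mathrm{OPT}\ge1-\sup_{\mathbf v\ne\mathbf 0}\frac1N\sum_n\kappa(\mathbf v^H\widehat{\mathbf h}_n)^2,
$$

and each summand has mean $1/4$. For $K=1$,

$$
\kappa(z)^2=\int_0^1\mathbf 1\{\mathrm{Re}\,z>\sqrt s\,|z|\}\,ds.
$$

With $z=\mathbf v^H\mathbf h$, each event in this integral is an intersection of two half-spaces in $\mathbf h\in\mathbb R^{2M}$. These sets form a class of VC dimension $O(M)$. For a class of VC dimension $d$, the expected uniform deviation of $N$-sample frequencies from probabilities is $O(\sqrt{d/N})$ [18, Sec. 8.3]. Integrating over $s$ proves the claim. ∎

## References

[1] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Learning OTA: A unified framework for edge sensing, computation, and communication," arXiv:2610.04718, 2026.

[2] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

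[3] K. Yang, T. Jiang, Y. Shi, and Z. Ding, "Federated learning via over-the-air computation," *IEEE Trans. Wireless Commun.*, 2020.

[4] X. Cao, G. Zhu, J. Xu, and K. Huang, "Optimized power control for over-the-air computation in fading channels," *IEEE Trans. Wireless Commun.*, 2020.

[5] W. Liu, X. Zang, Y. Li, and B. Vucetic, "Over-the-air computation systems: Optimization, analysis and scaling laws," *IEEE Trans. Wireless Commun.*, 2020.

[6] Y. Chen, G. Zhu, and J. Xu, "Over-the-air computation with imperfect channel state information," arXiv:2202.13666, 2022.

[7] M. Dahl and E. G. Larsson, "Hybrid channel estimation with quantized phase feedback for over-the-air computation," arXiv:2601.16054, 2026.

[8] N. D. Sidiropoulos, T. N. Davidson, and Z.-Q. Luo, "Transmit beamforming for physical-layer multicasting," *IEEE Trans. Signal Process.*, 2006.

[9] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, 2007.

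[10] A. M.-C. So, J. Zhang, and Y. Ye, "On approximating complex quadratic optimization problems via semidefinite programming relaxations," *Math. Program.*, 2007.

[11] J. Briët, O. Regev, and R. Saket, "Tight hardness of the non-commutative Grothendieck problem," *Theory of Computing*, 2017.

[12] V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu, "Bypassing UGC from some optimal geometric inapproximability results," *ACM Trans. Algorithms*, 2016.

[13] V. Guruswami and P. Raghavendra, "Hardness of learning halfspaces with noise," *SIAM J. Comput.*, 2009.

[14] V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami, "On agnostic learning of parities, monomials, and halfspaces," *SIAM J. Comput.*, 2009.

[15] P. Raghavendra, "Optimal algorithms and inapproximability results for every CSP?" in *Proc. ACM STOC*, 2008.

[16] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

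[17] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, 1962.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
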